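\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[letterpaper]{geometry}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cOS}{\mathcal{O}_{\mathcal{S}}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\sloppy

\title{The Affine Obstruction to Reach Control: Solution for $n-2$ or More Inputs and NP-Completeness for Two Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The absence of an affine obstruction is necessary for solving the Reach Control Problem on a simplex by affine feedback. Ornik and Broucke determined when the obstruction occurs in dimensions two and three. We do so in every dimension $n$ for systems with $m\geq n-2$ independent inputs, with no assumption on the shape of the set of possible equilibria. The criterion is explicit and the proof is constructive. Together with the known single-input case, this settles $n=4$. The range is sharp: whenever $2\leq m\leq n-3$, the cones of admissible directions at the vertices of the equilibrium set no longer determine the answer. Moreover, with $n$ variable, deciding that there is no obstruction is NP-complete for each fixed $m\geq 2$ when uncontrollable systems are allowed. If $m$ also varies, the problem is complete for the existential theory of the reals, even for controllable systems.
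\end{abstract}

\section{Introduction}

The Reach Control Problem (RCP) \cite{HS01,HCS06,RB06} is the local step in the control of piecewise affine systems on a triangulated state space. Its data are a simplex $\cS=\co\{v_0,\ldots,v_n\}\subseteq\RR^n$ and a system
\begin{equation}\label{sys}
\dot x=Ax+Bu+a .
\end{equation}
One seeks a feedback under which every trajectory starting in $\cS$ leaves it in finite time, and does so through the facet opposite $v_0$. This paper concerns an obstruction to achieving that by affine feedback.

We choose coordinates in which $v_0=0$ and $v_j=e_j$, so that $\cS=\{x\geq0\mid\sum_jx_j\leq1\}$. The velocities permitted at $x\in\cS$ form the cone
\[
\cC(x)=\{y\in\RR^n\mid y_j\geq0\text{ for every $j$ with }x_j=0\}.
\]
Let $\cB=\operatorname{Im}B$ and $m=\dim\cB\geq1$. Under any feedback, the equilibria in $\cS$ belong to the polytope
\[
\cOS=\cO\cap\cS,\qquad\text{where }\cO=\{x\mid Ax+a\in\cB\}.
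\]
We assume throughout that $\cOS\neq\emptyset$. Then $\dim\cO\geq m$, since $\cO$ is defined by $n-m$ equations. Call a map $f:\cOS\to\cB$ \emph{admissible} if $f(x)\in\cC(x)$ for all $x\in\cOS$. If an affine feedback solves the RCP, then its closed-loop vector field, restricted to $\cOS$, gives an affirmative answer to the following question of Ornik and Broucke \cite{OB15}.

\begin{problem}\label{P}
Is there an admissible affine map $f:\cOS\to\cB$ without zeros?
\end{problem}

A negative answer is called an \emph{affine obstruction}. For $m=1$ the answer is affirmative exactly when a constant map works \cite{SB14,OB15}. In \cite{OB15}, Problem~\ref{P} is solved for $n=2,3$ by going through the possible shapes of $\cOS$. The version with continuous $f$ is treated by homotopy methods in \cite{OB15c,OB17}.

The closest later work is that of Moarref, Ornik and Broucke \cite{MOB16}, who study the affine obstruction through dual cones. They give necessary and sufficient conditions, express them by scalar inequalities for two inputs, and derive necessary conditions in the form of linear inequalities for more inputs. We credit the dual cone approach to them, and use it in the following form, which we call the \emph{cone condition}:
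\begin{equation}\tag{C}\label{C}
\begin{gathered}
\text{there is $\xi\in\RR^n$ such that, for every vertex $o$ of $\cOS$,}\\
\text{some $b\in\cB\cap\cC(o)$ satisfies $\xi\cdot b>0$.}
\end{gathered}
\end{equation}
In other words, the polars of the \emph{vertex cones} $\cB\cap\cC(o)$ do not cover $\RR^n$. This condition is necessary for an affirmative answer. It is also sufficient when $\cOS$ is a simplex, because $f$ can then be prescribed freely at the vertices. For other polytopes the vertex values are tied together by affine dependencies, and these are the subject of this paper. We use no theorem of \cite{MOB16}, and we have not been able to check its precise hypotheses against the examples below.

Section~\ref{prel} collects three lemmas. In Section~\ref{aff} we first solve Problem~\ref{P} for $m=n-1$ and all $n$; the case $n=3$ contains the main theorem of \cite{OB15}. We then solve it for $m=n-2$, where the answer depends on a chain of at most three triangular faces of $\cS$. In both cases \eqref{C} turns out to be sufficient, whatever the shape of $\cOS$. For every pair with $2\leq m\leq n-3$, we show that no condition on the set of vertex cones can characterize the obstruction without further hypotheses. Finally, we prove that Problem~\ref{P} is NP-complete for each fixed $m\geq2$, controllability not being required, and $\exists\RR$-complete when $m$ is part of the input. Here $\exists\RR$ is the class of problems reducible in polynomial time to the existential theory of the reals. The results are gathered in Theorem~\ref{main}. They concern Problem~\ref{P}, which is only a necessary condition for the RCP.

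\section{Preliminaries}\label{prel}

We begin with some standard observations.

\begin{lemma}\label{basic}
\begin{enumerate}[(i)]
\item An affine map $f$ has no zero on $\cOS$ if and only if $\xi\cdot f>0$ on $\cOS$ for some $\xi$. In particular, \eqref{C} is necessary for an affirmative answer to Problem~\ref{P}.
\item If \eqref{C} holds with $\xi$, then for every $x\in\cOS$ some $b\in\cB\cap\cC(x)$ satisfies $\xi\cdot b>0$.
\item The answer is affirmative if $\cB\cap\cC(v_0)\neq\{0\}$. It is also affirmative if $m=1$ and \eqref{C} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), separate $0$ from the polytope $f(\cOS)$. For (ii), write $x$ as a convex combination of vertices, and let $o$ be one with positive weight. Then $x_j=0$ implies $o_j=0$, so $\cC(o)\subseteq\cC(x)$. In the first case of (iii), any nonzero $b\in\cB\cap\cC(v_0)$ is a constant solution. In the second, (ii) shows that the ray $\{b\in\cB\mid\xi\cdot b>0\}$ lies in $\cC(x)$ for every $x\in\cOS$.
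\end{proof}

The interesting case is thus $\cB\cap\cC(v_0)=\{0\}$. We study it in the quotient by $\cB$. Let $\pi:\RR^n\to\RR^n/\cB$ be the projection, let $w_j=\pi e_j$, and let $W$ be the convex cone generated by $w_1,\ldots,w_n$. The equality $\cB\cap\cC(v_0)=\{0\}$ says that $0\notin\co\{w_1,\ldots,w_n\}$. In that case we fix a linear functional $c$ with
\[
c_j:=c(w_j)>0,\qquad j=1,\ldots,n,
\]
and $W$ is a pointed cone of dimension $n-m\geq1$.

Call a set $\sigma\subseteq\{1,\ldots,n\}$ \emph{clear} if the face $\co(\{v_0\}\cup\{v_j\mid j\in\sigma\})$ does not meet $\cO$. Equivalently, no point of $\cOS$ has its support in $\sigma$. Subsets of clear sets are clear. The next lemma produces clear sets from \eqref{C}. It is an instance of the familiar passage between Gale duality and regular subdivisions; see \cite{Z95}.

\begin{lemma}\label{lift}
Suppose that \eqref{C} holds with $\xi$. Let $\eta$ be a linear functional on $\RR^n/\cB$ with $\eta(w_j)\geq\xi_j$ for all $j$. Then $\sigma=\{j\mid\eta(w_j)=\xi_j\}$ is clear.
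\end{lemma}

\begin{proof}
Suppose that $x\in\cOS$ has its support in $\sigma$. Every $b\in\cB\cap\cC(x)$ satisfies $\sum_jb_jw_j=0$ and $b_j\geq0$ for $j\notin\sigma$. Hence $\xi\cdot b=\sum_j(\xi_j-\eta(w_j))b_j\leq0$, contrary to Lemma~\ref{basic}(ii).
\end{proof}

Problem~\ref{P} depends on the system only through $\cO$ and $\cB$. The last lemma allows us to specify examples by these two subspaces.

\begin{lemma}\label{real}
Let $\cO$ be a nonempty affine subspace of $\RR^n$ and $\cB$ a linear subspace, with $\dim\cO\geq\dim\cB$. Then the pair arises from a system \eqref{sys}. If $\dim\cO=\dim\cB$ and $\cO$ is not a translate of $\cB$, then $(A,B)$ can be chosen controllable. For rational data the construction takes polynomial time.
\end{lemma}

\begin{proof}
Take $o\in\cO$, and put $U=\cB^\perp$ and $U'=(\cO-o)^\perp$. Since $\dim U'\leq\dim U$, there is a matrix $A$ with $A^TU=U'$. Let $a=-Ao$, and let the columns of $B$ be a basis of $\cB$. Then $Ax+a\in\cB$ if and only if $x-o\perp U'$, that is, $x\in\cO$.

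In the second case $U$ and $U'$ are distinct and of equal dimension. Extend a basis $\gamma_1,\ldots,\gamma_r$ of $U\cap U'$ to a basis of $U$ by $\alpha_1,\ldots,\alpha_s$, and to a basis of $U'$ by $\beta_1,\ldots,\beta_s$. Here $s\geq1$, and all these vectors are linearly independent. Put $\gamma_0=\alpha_1$ and $\gamma_{r+1}=\beta_1$, and choose $A$ with
\[
A^T\gamma_i=\gamma_{i+1}\quad(0\leq i\leq r),\qquad A^T\alpha_i=\beta_i\quad(2\leq i\leq s).
\]
If $\eta$ and $A^T\eta$ both lie in $U$, then $\eta\in\spn\{\gamma_0,\ldots,\gamma_{r-1}\}$. If such an $\eta$ is nonzero, some power of $A^T$ takes it out of $U$. So $U$ contains no nonzero $A^T$-invariant subspace, which is controllability.
\end{proof}

\section{The Affine Obstruction in Arbitrary Dimension}\label{aff}

Lemma~\ref{basic} disposes of $m=1$ and $m=n$. We take the other values of $m$ in decreasing order.

\subsection{$\dim\cB=n-1$}

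In this case $\dim\cO\geq n-1$. This inequality is all that the argument needs, so we state the result for any number of inputs.

\begin{theorem}\label{hyper}
Suppose that $\dim\cO\geq n-1$ and $\cB\cap\cC(v_0)=\{0\}$. The following are equivalent.
\begin{enumerate}[(i)]
\item The answer to Problem~\ref{P} is affirmative.
\item Condition \eqref{C} holds.
\item Every extreme ray of $W$ contains some $w_j$ with $[v_0,v_j]\cap\cO=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{basic} gives (i)$\Rightarrow$(ii).

Assume (ii), and fix an extreme ray of $W$. Among the indices $j$ with $w_j$ on this ray, choose one that maximizes $\xi_j/c_j$. Let $\varphi$ be a linear functional that vanishes on the ray and is positive on the rest of $W$. For large $M$, the functional $\eta=(\xi_j/c_j)c+M\varphi$ satisfies the hypothesis of Lemma~\ref{lift}, with equality at $j$. Thus $\{j\}$ is clear, which is (iii).

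Assume (iii). Then $v_0\notin\cO$, so $\cO$ is a hyperplane. Let $\sigma$ consist of all $j$ for which $\{j\}$ is clear. The vertices $v_0$ and $v_j$, $j\in\sigma$, lie strictly on one side of $\cO$, so $\sigma$ is clear. By (iii), for each $l\notin\sigma$ there is a vector $\rho_l\geq0$, supported in $\sigma$, with $\pi\rho_l=w_l$. The linear map
\begin{equation}\label{f0}
f^0(x)=\sum_{l\notin\sigma}x_l(\rho_l-e_l)
\end{equation}
takes values in $\cB$. For $x\geq0$ we have $f^0_s(x)\geq0$ when $s\in\sigma$, and $f^0_l(x)=-x_l$ when $l\notin\sigma$. Hence $f^0$ is admissible, and it vanishes only at points supported in $\sigma$. No such point lies in $\cOS$.
\end{proof}

\begin{corollary}\label{cod1}
Let $m=n-1$. An affine obstruction occurs if and only if $\cB\cap\cC(v_0)=\{0\}$ and $\cO$ meets each of the edges $[v_0,v_1],\ldots,[v_0,v_n]$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{basic}(iii) and Theorem~\ref{hyper}, in which $W$ is now a single ray.
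\end{proof}

Suppose that $n=3$, $m=\dim\cOS=2$ and $v_0\notin\cOS$. The corollary then permits an obstruction only when $\cOS$ is a triangle with one vertex on each segment $(v_0,v_j]$. This is the main theorem of \cite{OB15}.

\subsection{$\dim\cB=n-2$}

Suppose that $\cB\cap\cC(v_0)=\{0\}$. Take coordinates on the plane $\RR^n/\cB$ with $c$ as the first coordinate, so that
\[
w_j=c_j(1,t_j),\qquad j=1,\ldots,n .
\]
Let $t_{\min}<t_{\max}$ be the extreme values of the slopes $t_j$. A \emph{chain} of length $r$ is a sequence of indices $j_1,\ldots,j_r$ with
\[
t_{\min}=t_{j_1}<t_{j_2}<\cdots<t_{j_r}=t_{\max}
\]
in which every two consecutive indices form a clear set. Geometrically, the triangles $\co\{v_0,v_{j_i},v_{j_{i+1}}\}$ avoid $\cO$, and their projections generate cones that subdivide $W$.

\begin{theorem}\label{cod2}
Suppose that $m=n-2$ and $\cB\cap\cC(v_0)=\{0\}$. The following are equivalent.
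\begin{enumerate}[(i)]
\item The answer to Problem~\ref{P} is affirmative.
\item Condition \eqref{C} holds.
\item There is a chain.
\item There is a chain of length at most $4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{basic} gives (i)$\Rightarrow$(ii).

\medskip\noindent(ii)$\Rightarrow$(iii).
List, from left to right, the vertices of the upper boundary of the convex hull of the points $(t_j,\xi_j/c_j)$, choosing one index for each. Two consecutive vertices lie on the graph of a function $\alpha+\beta t$ with $\alpha+\beta t_j\geq\xi_j/c_j$ for all $j$. Lemma~\ref{lift}, applied to $\eta(y_1,y_2)=\alpha y_1+\beta y_2$, shows that their indices form a clear set.

\medskip\noindent(iii)$\Rightarrow$(iv).
Since a clear set exists, $0\notin\cO$. The linear span of $\cO$ therefore has dimension $\dim\cO+1\geq n-1$, and we can write
\[
\cO=\{x\mid\lambda\cdot x=0,\ \ell\cdot x=1\},
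\]
where $\lambda$ may be zero. The set $\{j\}$ fails to be clear exactly when $\lambda_j=0$ and $\ell_j\geq1$. We claim that
\begin{equation}\label{sign}
\text{if $\{i\}$ and $\{j\}$ are clear and $\{i,j\}$ is not, then }\lambda_i\lambda_j<0 .
\end{equation}
Indeed, $\cOS$ then contains a point $x=x_ie_i+x_je_j$ with $x_i,x_j>0$. From $\lambda\cdot x=0$ we get either $\lambda_i\lambda_j<0$ or $\lambda_i=\lambda_j=0$. In the latter case $\ell_i,\ell_j<1$, and so $\ell\cdot x<x_i+x_j\leq1$, a contradiction.

Take a shortest chain. No two nonconsecutive members form a clear set, since otherwise the members between them could be deleted. If the length were at least $5$, then by \eqref{sign} the numbers $\lambda_{j_1},\lambda_{j_3},\lambda_{j_5}$ would have pairwise opposite signs. This is impossible.

\medskip\noindent(iv)$\Rightarrow$(i).
Keep $\lambda$ as above, and let $\Lambda=\{x\geq0\mid\lambda\cdot x=0\}\supseteq\cOS$. It suffices to find a linear map $f:\RR^n\to\cB$ with two properties: $f_j(x)\geq0$ whenever $x\in\Lambda$ and $x_j=0$, and every zero of $f$ in $\Lambda$ has clear support. A positive rescaling of the coordinates preserves supports and signs. Keeping the same family of clear sets, we may therefore assume that all $c_j=1$. Then
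\[
\cB=\Big\{y\ \Big|\ \sum_jy_j=\sum_jt_jy_j=0\Big\}.
\]

Let $\sigma$ be the set of members of a shortest chain, with first member $p$ and last member $q$. Put $L=\{l\mid t_l=t_{\min}\}$ and $R=\{l\mid t_l=t_{\max}\}$, and let $J$ be the complement of $\sigma\cup L\cup R$. Set $\rho_l=e_p$ for $l\in L\setminus\{p\}$, and $\rho_l=e_q$ for $l\in R\setminus\{q\}$. For $l\in J$ we have $t_p<t_l<t_q$, so there is a vector $\rho_l\geq0$ with $\pi\rho_l=w_l$ whose support is exactly $\sigma$. Define $f^0$ by \eqref{f0}. If the chain has length $2$, then $\sigma$ is clear and $f=f^0$ has both properties.

Assume from now on that the length is $3$ or $4$. Put
\[
Z=\sum_{l\in J}x_l,\qquad Z_p=Z+\sum_{l\in L\setminus\{p\}}x_l,\qquad Z_q=Z+\sum_{l\in R\setminus\{q\}}x_l,
\]
and $Z_s=Z$ for $s\in\sigma\setminus\{p,q\}$. By the choice of the $\rho_l$, there is $\varepsilon>0$ such that
\begin{equation}\label{gain}
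f^0_s(x)\geq\varepsilon Z_s\qquad(x\geq0,\ s\in\sigma).
\end{equation}

By \eqref{sign} we may choose the sign of $\lambda$ so that $\lambda_p>0>\lambda_q$. Let $l\in L$. If $\{l\}$ is not clear, then $\lambda_l=0$. If it is clear, then $\lambda_l>0$ by \eqref{sign}, because $l,q$ is not a chain. In the same way, $\lambda_l\leq0$ for $l\in R$. Hence the linear functions
\[
X=\sum_{l\in L}\lambda_lx_l,\qquad Y=-\sum_{l\in R}\lambda_lx_l
\]
are nonnegative on $\Lambda$. With $\kappa=\max_l|\lambda_l|>0$, every $x\in\Lambda$ satisfies
\begin{gather}
\Big|X-Y+\sum_{s\in\sigma\setminus\{p,q\}}\lambda_sx_s\Big|\leq\kappa Z,\label{bal}\\
x_p=0\ \Rightarrow\ X\leq\kappa(Z_p-Z),\qquad x_q=0\ \Rightarrow\ Y\leq\kappa(Z_q-Z).\label{ends}
\end{gather}

We shall construct a linear map $g:\RR^n\to\cB$, with values supported in $\sigma$, such that for $x\in\Lambda$:
\begin{enumerate}[(a)]
\item if $s\in\sigma$ and $x_s=0$, then $g_s(x)\geq-\kappa Z_s$;
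\item if $x$ is supported in $\sigma$ and $g(x)=0$, then the support of $x$ is clear.
\end{enumerate}
Given such a map, let $f=g+(\kappa/\varepsilon)f^0$. The sign requirement holds for $s\in\sigma$ by (a) and \eqref{gain}. It holds for $l\notin\sigma$ because $f_l(x)=-(\kappa/\varepsilon)x_l$. This formula also shows that a zero of $f$ is supported in $\sigma$. At such points $f=g$, so (b) applies. It remains to construct $g$.

\smallskip
\emph{The chain is $p,i,q$.} Reversing the signs of both $t$ and $\lambda$ interchanges the roles of $p$ and $q$, so we may assume $\lambda_i\geq0$. Choose $\alpha\in(0,1)$ with $b=e_i-(1-\alpha)e_p-\alpha e_q\in\cB$, and put $g=Xb$. Then $g_i\geq0$. If $x_p=0$, then $g_p\geq-X\geq-\kappa Z_p$ by \eqref{ends}. If $x_q=0$, then \eqref{bal} and \eqref{ends} give
\[
g_q\geq-X\geq-Y-\kappa Z\geq-\kappa Z_q .
\]
This proves (a). In (b), $X=0$ forces $x_p=0$, so the support lies in the clear set $\{i,q\}$.

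\smallskip
\emph{The chain is $p,i,j,q$.} The sets $\{i,q\}$ and $\{p,j\}$ are not clear, so $\lambda_i>0>\lambda_j$. Choose $\alpha,\beta\in(0,1)$ such that
\[
b=e_i-(1-\alpha)e_p-\alpha e_j,\qquad b'=e_j-\beta e_i-(1-\beta)e_q
\]
lie in $\cB$, and put $g=Xb+Yb'$. Since $g_p=-(1-\alpha)X$ and $g_q=-(1-\beta)Y$, property (a) holds at $p$ and $q$ by \eqref{ends}. At the other two indices, \eqref{bal} gives
\begin{align*}
x_i=0&\ \Rightarrow\ g_i=X-\beta Y\geq X-Y\geq-\lambda_jx_j-\kappa Z\geq-\kappa Z,\\
x_j=0&\ \Rightarrow\ g_j=Y-\alpha X\geq Y-X\geq\lambda_ix_i-\kappa Z\geq-\kappa Z.
\end{align*}
In (b), $g_p=g_q=0$ forces $X=Y=0$, so the support lies in the clear set $\{i,j\}$.
\end{proof}

\begin{remark}
The criterion only requires intersecting $\cO$ with the $\binom n2$ triangular faces at $v_0$, so the vertices of $\cOS$ need not be computed. The bound $4$ is attained. Take $n=4$, $w_j=(1,j)$ and $\cO=\{x\mid x_1+x_2=x_3+x_4,\ x_1+x_4=1/3\}$. The clear pairs are $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, so the only chain is $1,2,3,4$.
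\end{remark}

\subsection{$2\leq\dim\cB\leq n-3$}

In all cases so far, the vertex cones have determined the answer. We show that this fails for every remaining pair $(n,m)$, beginning with $(5,2)$. We then determine how hard the problem becomes.

\subsubsection{Failure of the cone condition}

\begin{theorem}\label{fail}
Let $2\leq m\leq n-3$. There are two controllable systems with these values of $n$ and $m$, with the same $\cB$ and the same set of vertex cones, exactly one of which has an affine obstruction. In particular, \eqref{C} is not sufficient.
\end{theorem}

\begin{proof}
Let
\[
\cB=\{y\mid y_2=-y_1,\ \ y_3=y_4=-(y_5+\cdots+y_{m+3}),\ \ y_j=0\text{ for }j>m+3\}.
\]
We use $y_1$ and $y'=(y_5,\ldots,y_{m+3})$ as coordinates on $\cB$. For $\theta\in\{0,1\}$, let $\cO$ consist of the points with $x_5+\cdots+x_{m+3}=0$, with $x_j=0$ for $j>m+3$, and with
\[
(x_1,x_2,x_3,x_4)=\Big(\frac{(1+\theta)(s+t)}4,\ \frac{(1+\theta)t}4,\ \frac{1-s-\theta t}2,\ \frac{1-t-\theta s}2\Big)
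\]
for some $s,t\in\RR$. Both $\cO$ and $\cB$ have dimension $m$, and they are not parallel. Lemma~\ref{real} provides a controllable system for each $\theta$.

On $\cO$ we have $1-\sum_jx_j=(1+\theta)s/4$, and on $\cOS$ we have $x_5=\cdots=x_n=0$. In the coordinates $(s,t)$, the polytope $\cOS$ is thus the square $[0,1]^2$ when $\theta=0$, and the triangle $s,t\geq0$, $s+t\leq1$ when $\theta=1$. In both cases the vertex cones are
\[
\{y_1=0,\ y'\geq0\}\text{ at }(0,0),\qquad\{y_1\leq0,\ y'=0\}\text{ at }(1,0),
\]
and $\{y'=0\}$ at each remaining vertex.

For $\theta=1$, the map $y_1=-(s+t)$, $y'=(1-s-t,0,\ldots,0)$ is admissible and has no zero. Hence \eqref{C} holds for both systems. For $\theta=0$, the component $y'$ of an admissible affine map vanishes at three corners of the square, and therefore everywhere. The map then vanishes at $(0,0)$.
\end{proof}

The obstruction for $\theta=0$ is not topological: $y_1=-(s+t)$, $y'=((1-s)(1-t),0,\ldots,0)$ is a continuous admissible map without zeros.

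\subsubsection{Encoding bilinear inequalities}

From here on, all data are rational and written in binary. The square above used one affine dependency between vertices. With many such dependencies, we can express the following problem without using more than $m$ inputs.

\begin{problem}\label{Q}
Given $m\geq2$, nonzero vectors $d_1,\ldots,d_p\in\RR^N$ and nonzero matrices $T_1,\ldots,T_r\in\RR^{m\times N}$, where $p\geq0$ and $r\geq1$, are there $y\in\RR^N$ and $\xi\in\RR^m$ such that $d_i\cdot y\geq0$ for all $i$ and $\xi\cdot T_ly>0$ for all $l$?
\end{problem}

\begin{lemma}\label{enc}
From an instance of Problem~\ref{Q} one can construct, in polynomial time, an instance of Problem~\ref{P} with the same answer, with $\dim\cB=m$ and $\dim\cO>m$.
\end{lemma}

\begin{proof}
\emph{Step 1: the constraints on $y$.} Let $E=\RR^{m\times N}\times\RR^r$ and $E_+=\{0\}\times\RR^r_{\geq0}$. Call a linear map $D:E\to\RR^m$ \emph{feasible} if
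\[
D(H,\tau)=Hy+\sum_l\tau_lT_ly
\]
for some $y$ with $d_i\cdot y\geq0$ for all $i$. This is equivalent to the following conditions, taken over all indices with $\alpha\neq\beta$:
\begin{align*}
e_\alpha\cdot D(e_\beta e_\nu^T,0)&=0,&(e_\alpha-e_\beta)\cdot D((e_\alpha+e_\beta)e_\nu^T,0)&=0,\\
e_\alpha\cdot D(T_l,-e_l)&=0,&e_1\cdot D(e_1d_i^T,0)&\geq0 .
\end{align*}
Indeed, the first line says that $D(H,0)=Hy$ for some $y$. The second then says that $D(0,e_l)=T_ly$ and $d_i\cdot y\geq0$. Splitting each equation into two inequalities, we obtain a list
\begin{equation}\label{list}
g_i\cdot Dz_i\geq0,\qquad i=1,\ldots,k,
\end{equation}
in which the $g_i$ are nonzero and span $\RR^m$, and no $z_i$ lies in $\spn E_+$. By separation, Problem~\ref{Q} has an affirmative answer if and only if some feasible $D$ has no zero on $E_+\setminus\{0\}$.

\smallskip
\emph{Step 2: a cone with prescribed extreme rays.} Write points of $\RR^k\times E$ as $(s,z)$. Let $K_i$ be the cone generated by $\{0\}\times E_+$, $(e_i,0)$ and $(e_i,z_i)$. Its $r+2$ generators are linearly independent. Extend them to a basis of $\RR e_i\times E$ and take the dual basis, including both signs for the forms dual to the added vectors. This gives a list $\Phi_i$ of linear forms in $(s_i,z)$ whose nonnegativity defines $K_i$ inside $\RR e_i\times E$. Choose $M$ at least as large as all the numbers $|\varphi(0,z_l)|$ with $\varphi\in\bigcup_i\Phi_i$. Define the cone $K$ by
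\begin{equation}\label{K}
s_i\geq0,\qquad\varphi(s_i,z)+M\sum_{l\neq i}s_l\geq0\qquad(1\leq i\leq k,\ \varphi\in\Phi_i).
\end{equation}
By the choice of $M$, the generators of every $K_i$ satisfy \eqref{K}. It follows that $K_i$ is exactly the face of $K$ on which $s_l=0$ for all $l\neq i$. Consequently $(e_i,0)$ and $(e_i,z_i)$ generate extreme rays of $K$. Also $K\cap\{s=0\}=\{0\}\times E_+$, so $K$ is pointed.

\smallskip
\emph{Step 3: the system.} We make a list of linear forms $\psi_j$, each with a label $\gamma_j\in\RR^m$. Begin with the forms in \eqref{K}, all labelled $0$. For each $i$, append the sum of those forms in \eqref{K} that vanish at $(e_i,0)$, with label $-g_i$. Append also the sum of those that vanish at $(e_i,z_i)$, with label $g_i$. The two sums are nonnegative on $K$, and their zero sets in $K$ are the extreme rays through the respective points.

Let $\psi=(\psi_1,\ldots,\psi_n)$ be the complete list. The map $\psi$ is injective because $K$ is pointed. The map $\Gamma u=(\gamma_j\cdot u)_{j=1}^n$ is injective because the $g_i$ span $\RR^m$. Put
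\[
\cO=\psi(\RR^k\times E)\cap\Big\{x\ \Big|\ \sum_jx_j=\tfrac12\Big\},\qquad\cB=\Gamma\RR^m .
\]
Then $\dim\cO=k+mN+r-1>m$, so Lemma~\ref{real} supplies a system. The polytope $\cOS$ contains exactly one point of each ray of $\psi(K)$.

Since $\cO$ lies in a hyperplane that misses the origin, the affine maps $f:\cOS\to\cB$ are those given by $f\circ\psi=\Gamma G$ for a linear map
\[
G(s,z)=\sum_is_iu_i+Dz,\qquad u_i\in\RR^m,\quad D:E\to\RR^m .
\]
The map $f$ has no zero if and only if $G$ has none on $K\setminus\{0\}$. Forms labelled $0$ impose no condition on $f$, so $f$ is admissible if and only if
\begin{equation}\label{adm}
g_i\cdot u_i\leq0\leq g_i\cdot(u_i+Dz_i),\qquad i=1,\ldots,k .
\end{equation}

\emph{Step 4: equivalence.} Suppose that $f$ solves Problem~\ref{P}. Then \eqref{adm} implies \eqref{list}, so $D$ is feasible. Moreover $D$ has no zero on $E_+\setminus\{0\}$, because $\{0\}\times E_+\subseteq K$.

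Conversely, let $(y,\xi)$ solve Problem~\ref{Q}, and let $D$ be the feasible map defined by $y$. The inequalities on $\xi$ are strict and $m\geq2$, so we may perturb $\xi$ to be parallel to none of the $g_i$. For any $\Theta>0$ we can then choose $u_i$ with $g_i\cdot u_i=0$ and $\xi\cdot u_i=\Theta$. Now \eqref{adm} holds, and
\[
\xi\cdot G(s,z)=\Theta\sum_is_i+\xi\cdot Dz .
\]
This is positive at the nonzero points of $K$ with $s=0$, where $z\in E_+$. For large $\Theta$ it is also positive on each of the finitely many extreme rays of $K$ with $s\neq0$. Hence it is positive on $K\setminus\{0\}$, and $f$ solves Problem~\ref{P}.
\end{proof}

\subsubsection{A fixed number of inputs}

The lower bound below adapts the encoding of Boolean vectors that Matsui used for linear multiplicative programming \cite{M96}; see also \cite{PV91}. Boveroux, Carvalho, Lodi and Louveaux \cite{BCLL26} have used Matsui's result in proving NP-completeness for linear programs with one parameter in the constraint matrix. Lemma~\ref{enc} is what carries this type of hardness over to Problem~\ref{P}.

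For the upper bound we use a result of Basu, Pollack and Roy \cite{BPR96}. Consider finitely many strict inequalities given by integer polynomials in $m$ variables, of degree at most $d$ with $d\geq2$, and with coefficients of at most $\tau$ bits. If the system has a real solution, then it has a rational solution with $\tau d^{O(m)}$ bits. The bound does not depend on the number of inequalities.

\begin{theorem}\label{np}
For each fixed $m\geq2$, Problem~\ref{P} for systems of arbitrary dimension $n$ with $\dim\cB=m$ is NP-complete.
\end{theorem}

\begin{proof}
\emph{Hardness.} Take an instance of 3-SAT with variables indexed by $1,\ldots,\nu$. Introduce real variables $p_i$ and $p_{ij}$, $i<j$, subject to
\[
0\leq p_i\leq1,\qquad p_{ij}\geq0,\qquad p_{ij}\geq p_i+p_j-1 .
\]
Give the two literals of variable $i$ the values $p_i$ and $1-p_i$, and require the values in each clause to sum to at least $1$. Call the resulting polyhedron $\Pi$, and put
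\[
w=\sum_i9^ip_i,\qquad z=\sum_i81^ip_i+2\sum_{i<j}9^{i+j}p_{ij}.
\]
We claim that the formula is satisfiable if and only if $z-w^2<1$ at some point of $\Pi$.

A satisfying assignment, with $p_{ij}=p_ip_j$, gives $z=w^2$. For the converse, let $\delta_j=\min(p_j,1-p_j)$. On $\Pi$ we have $p_j(1-p_j)\geq\delta_j/2$ and
\[
p_ip_j-p_{ij}\leq\min\{p_ip_j,\ (1-p_i)(1-p_j)\}\leq\delta_j .
\]
Since $\sum_{i<j}9^i\leq9^j/8$, it follows that
\[
z-w^2=\sum_j81^jp_j(1-p_j)-2\sum_{i<j}9^{i+j}(p_ip_j-p_{ij})\geq\frac14\sum_j81^j\delta_j\geq20\sum_j\delta_j .
\]
Thus $z-w^2<1$ gives $\delta_j<1/20$ for all $j$. Each clause has a literal of value at least $1/3$, and this value must then exceed $19/20$. Rounding satisfies the formula, and the claim follows.

Homogenize the inequalities of $\Pi$ with a variable $h\geq0$. They become the constraints $d_i\cdot y\geq0$ on the vector $y$ formed by $h$, the $p_i$ and the $p_{ij}$. Define
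\[
T_1y=(h,w),\qquad T_2y=(-w,h-z),\qquad T_3y=(0,h),
\]
with $m-2$ zero coordinates appended. A solution of Problem~\ref{Q} has $T_3y\neq0$, so we may scale it to $h=1$. Then $w\geq0$, and $\alpha T_1y+\beta T_2y+\gamma T_3y=0$ is equivalent to
\[
\alpha=\beta w,\qquad\gamma=\beta(z-w^2-1).
\]
Hence $0\notin\co\{T_1y,T_2y,T_3y\}$ if and only if $z-w^2<1$. This is exactly when a suitable $\xi$ exists. Lemma~\ref{enc} completes the reduction.

\smallskip
\emph{Membership.} We may assume that the columns of $B$ are a basis of $\cB$. Write $f=B\phi$, with $\phi:\RR^n\to\RR^m$ affine. By checking at the vertices, $f_j\geq0$ on $\cOS\cap\{x_j=0\}$ if and only if $f_j+\mu_jx_j\geq0$ on $\cOS$ for some $\mu_j$. By separation and scaling, the answer is therefore affirmative if and only if there are $\xi\in\RR^m$, $\phi$ and $\mu$ with
\[
(B\phi)_j+\mu_jx_j\geq0\quad(1\leq j\leq n),\qquad\xi\cdot\phi-1\geq0\qquad\text{on }\cOS .
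\]
By Farkas' lemma, an affine function is nonnegative on $\cOS$ if and only if it is a nonnegative combination of $1,x_1,\ldots,x_n,1-\sum_jx_j$ plus a linear combination of the equations of $\cO$. Comparing coefficients and splitting the free variables, we obtain an equivalent system
\begin{equation}\label{LP}
P(\xi)\omega=b,\qquad\omega\geq0 .
\end{equation}
It has polynomial size, and the entries of $P(\xi)$ are affine in $\xi$. We may take all coefficients to be integers.

The set $\Xi$ of those $\xi$ for which \eqref{LP} is feasible is open, since it consists of the $\xi$ with $\xi\cdot\phi>0$ on $\cOS$ for some admissible $B\phi$. By Cramer's rule for basic solutions, membership in $\Xi$ depends only on the signs of the minors of $[P(\xi)\ b]$. These minors are polynomials in $\xi$ whose degrees and coefficient lengths are polynomially bounded. If $\Xi\neq\emptyset$, then $\Xi$ contains a point at which only the identically zero minors vanish. Since $m$ is fixed, the result of \cite{BPR96} gives a rational point of polynomial length with the same signs. This point is a certificate, and it is verified by linear programming.
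\end{proof}

\begin{remark}
The hard systems have $\dim\cO>m$, and so are uncontrollable. For fixed $m$ this cannot be avoided unless $\mathrm{P}=\mathrm{NP}$. A controllable system has $\dim\cO=m$, so $\cOS$ has at most $\binom{n+1}m$ vertices. The problem then consists of polynomially many inequalities of degree at most two in a fixed number of unknowns, and can be decided in polynomial time \cite{BPR96}.
\end{remark}

\subsubsection{An arbitrary number of inputs}

We use the theorem of Mn\"ev and Shor \cite{Mn88,Sh91}; see \cite{Ma14} for an exposition. It states that the following problem is $\exists\RR$-complete: given signs $\chi_{ijl}\in\{-1,1\}$ for $1\leq i<j<l\leq N$, decide whether there are $N$ points in the plane such that each triple $i,j,l$ has orientation $\chi_{ijl}$.

\begin{theorem}\label{etr}
When both $n$ and $m$ vary, Problem~\ref{P} is $\exists\RR$-complete. It remains so for controllable systems.
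\end{theorem}

\begin{proof}
The construction of \eqref{LP} takes polynomial time for arbitrary $m$, which proves membership. For hardness, write the unknown points as $(\xi_i,y_i)$, with $N\geq3$. The orientation conditions read
\[
\chi_{ijl}\big(\xi_i(y_j-y_l)+\xi_j(y_l-y_i)+\xi_l(y_i-y_j)\big)>0 .
\]
This is an instance of Problem~\ref{Q} with $m=N$ and no constraints $d_i$. Lemma~\ref{enc} turns it into a pair $(\cO,\cB)$ with $\dim\cO>\dim\cB$.

Now replace this pair by $\cO\times\{(0,0)\}$ and $\cB\times\spn\{(1,-1)\}$ in $\RR^{n+2}$. The two new components of an admissible map are nonnegative and sum to zero. They therefore vanish, and the answer is unchanged. Repeat until the two subspaces have equal dimension. They are then not parallel, so Lemma~\ref{real} gives a controllable system.
\end{proof}

Combining Lemma~\ref{basic}, Corollary~\ref{cod1} and Theorems~\ref{cod2}, \ref{fail}, \ref{np} and~\ref{etr}, we obtain the main result.

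\begin{theorem}\label{main}
Consider systems \eqref{sys} with $m=\dim\cB\geq1$ and $\cOS\neq\emptyset$.
\begin{enumerate}[(i)]
\item Let $m\geq n-2$. If $\cB\cap\cC(v_0)\neq\{0\}$, there is no affine obstruction. Otherwise, there is no affine obstruction if and only if either $m=n-1$ and some edge $[v_0,v_j]$ misses $\cO$, or $m=n-2$ and there is a chain of length at most $4$.
\item The cone condition decides Problem~\ref{P} for all systems with given $n$ and $m$ if and only if $m=1$ or $m\geq n-2$. In particular, it does so whenever $n\leq4$. For every other pair $(n,m)$, the subspace $\cB$ and the set of vertex cones do not determine the answer, even among controllable systems.
\item For rational data and variable $n$, Problem~\ref{P} is NP-complete for each fixed $m\geq2$, controllability not being assumed. If $m$ also varies, it is $\exists\RR$-complete, even for controllable systems.
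\end{enumerate}
\end{theorem}

We leave open the complexity of Problem~\ref{P} when $n-m$ is a fixed number greater than two.

\end{document}
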